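# Collaboration as a Substitute for Verification in Strategic Classification: A Sharp Externality Threshold

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In strategic classification, a decision maker publishes a rule, and agents respond by improving an unobserved attribute or, more cheaply, by gaming the observed feature. Jin, Huang, and Liu proposed to counter gaming with a collaboration network in which attributes spill over into collaborators' features, but they assumed that participants cannot game. We drop this assumption and determine when the network itself can enforce it. Our model has scalar attributes, known linear spillovers, noiseless features, and no self-reports or side payments. Gaming is nonnegative and spills over less than the true attribute does. The decision maker knows neither endowments nor costs, rejects non-participants, and designs a network with at most $D$ connections per agent, each of strength at most $\alpha$. We prove that some such network admits a perfectly accurate rule that withstands coalitions of size $k$ if and only if $\alpha D>1$ and $k\le D$. In that case gaming can be made strictly dominated, however cheap it is, and agents improve exactly as if their attributes were verified. The same threshold appears for approximate accuracy. If $\alpha D<1$, then on a Gaussian instance every rule that deters gaming has error at least $\arccos(\alpha D)/\pi$ in the limit of cheap gaming. If gaming does not spill over, then a long path with $2\alpha>1$ withstands coalitions of every size, with vanishing error for i.i.d. endowments of finite variance and bounded density.**

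## I. INTRODUCTION

Strategic classification concerns a decision maker whose subjects can change what it observes. The decision maker wants correct decisions, and it wants agents to earn favorable ones through *improvement* rather than *gaming*. It could achieve both by verifying every agent's true attribute. The question is what can be achieved without verification.

A classifier alone does not suffice. Raising the threshold can restore accuracy when gaming costs are known [2], but it burdens qualified agents [3]. When these costs are private, information is lost [4]. When gaming is a cheaper substitute for improvement, no classifier incentivizes improvement [5], [6]. Later work therefore adds an instrument, such as subsidies [6], audits with penalties [7], or repeated promotion and relegation [8].

Jin, Huang, and Liu [1] introduced collaboration as such an instrument. Each participant has up to $D$ collaborators, and its feature is its own attribute plus $\alpha$ times the sum of theirs. Assuming $\alpha D<1$ and certain tie-breaking rules, they show that participants reach an attribute of at least $\tau/(1+\alpha D)$, where $\tau$ is the classifier's threshold. However, their participants are unable to game by assumption. This leaves open whether collaboration can itself remove the incentive to game.

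We show that it can. As a motivating example, connect each of agents 1 and 2 to each of agents 3 and 4, with strength $1/\sqrt2$. Let every agent be free to inflate its own feature $z_i$. If nobody else does so, then

$$(z_3+z_4)/\sqrt2-z_2$$

is exactly the true attribute of agent 1. This expression does not involve $z_1$, so agent 1 can raise it only by improving. The other agents are scored symmetrically. The example has $\alpha D>1$, and two of its agents can still profit by gaming for each other. We determine whether these two properties can be avoided.

Our main contributions are as follows. All results refer to the model of Sec. II.

1) We characterize the networks on which some rule, possibly nonlinear or randomized, is perfectly accurate for all endowments and costs despite coalitions of size $k$. On these networks, a linear rule reproduces the outcome of verification (Sec. III-A).
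2) We prove that such a network exists if and only if $\alpha D>1$ and $k\le D$. Below the threshold a single agent defeats every design. Immediately above it, the largest possible coalition size is already attained (Sec. III-B). We also give small explicit designs (Sec. III-C).
3) For $\alpha D<1$, we prove an error lower bound for all rules that deter gaming on a Gaussian instance. For paths with $2\alpha>1$ and gaming that does not spill over, we give an approximately accurate rule that withstands all coalitions (Sec. III-D).

Networks also appear in [9], [10], where decisions aggregate the manipulable features of neighbors on a given graph. Peers' outputs are used as incentives in team moral hazard [11] and in rating design with effort spillovers [12]. Ignoring an agent's own input is the principle of impartial mechanisms [13]–[15], and our path rule shares the idea of consulting only predecessors with [16]. Those mechanisms rely on agents' reports about one another, whereas ours use no reports. Among our tools, the link between copositivity and semimonotonicity is classical [17], zero-diagonal inverses are studied in [18], and Chebotarëv's theorem [19] is used to build frames in general position in [20]. To our knowledge, the threshold and the mechanisms attaining it are new.

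## II. PROBLEM FORMULATION

### A. Conventional Strategic Interactions (CO)

We use a scalar version of the model in [1], with deterministic labels. Agent $i\in[N]$ has a **type** $(x_i,c_i,d_i)\in\mathbb R\times(0,\infty]\times(0,\infty]$, where $x_i$ is its **endowment**. It chooses an improvement action $a_i\ge0$ and a gaming action $b_i\ge0$, and pays $c_ia_i+d_ib_i$. An infinite unit cost means that the action is unavailable. The **post-response attribute** is $\tilde x_i:=x_i+a_i$, and the agent is **qualified** if $\tilde x_i\ge\tau$.

Without collaboration, the decision maker observes $\tilde x_i+b_i$. If $d_i<c_i$, improvement is then strictly dominated under every decision rule.

Our benchmark is **verification**, in which agent $i$ is accepted exactly when it is qualified. The agent then obtains

$$u_i^*:=\max_{a\ge0}\ \big(\mathbf 1\{x_i+a\ge\tau\}-c_ia\big).\tag{1}$$

An action profile is **first-best** if $b=0$ and each $a_i$ attains (1). In such a profile, every initially unqualified agent with $c_i(\tau-x_i)<1$ becomes qualified. No mechanism without transfers can induce this from an agent with $c_i(\tau-x_i)>1$.

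### B. Augmented Strategic Interactions (AU)

*Definition 1:* An **$(\alpha,D)$ network** is a symmetric matrix $G\in[0,\alpha]^{N\times N}$ with zero diagonal and at most $D$ nonzero entries per row. It is **uniform** if its nonzero entries are equal, as in [1].

The vector of observable features is

$$z:=(I+G)\tilde x+(I+\beta G)b.\tag{2}$$

The first term is the in-mechanism feature of [1]. The second restores the option to game. Gaming has its full effect on the agent's own feature, and it reaches collaborators at a fraction $\beta$ of the rate at which the true attribute does.

*Assumption 1 (Weaker Spillover of Gaming):* $0\le\beta<1$.

We maintain this assumption throughout. At $\beta=1$, gaming and improvement would again be indistinguishable.

The decision maker commits to $G$ and to a measurable **decision rule** $f:\mathbb R^N\to[0,1]^N$, where $f_i(z)$ is the probability of accepting agent $i$. It observes only $z$. The agents then move simultaneously, and agent $i$ receives

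$$u_i:=f_i(z)-c_ia_i-d_ib_i.$$

There are no payments, including between agents.

Unlike in [1], the decision maker fixes the topology and rejects anyone who opts out. Participation is thus weakly optimal, and we take it as given. Perfect accuracy requires such a policy, since any favorable feature of an isolated agent can be imitated by an unqualified agent whose gaming is cheap enough.

*Definition 2:* An action profile is **$k$-stable** if no set of at most $k$ agents has a joint deviation that makes all its members weakly better off and one strictly better off.

The $1$-stable profiles are the pure Nash equilibria.

*Definition 3:* A network $G$ is **$k$-robust** if there is a rule $f$ such that every type profile has a $k$-stable action profile at which $f_i(z)=\mathbf 1\{\tilde x_i\ge\tau\}$ for all $i$.

This definition asks only for correct decisions in one equilibrium. It neither forbids gaming nor requires improvement.

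## III. SECOND-STAGE EQUILIBRIUM ANALYSIS

We first fix the network and then consider its design. All proofs are in the Appendix.

### A. Equilibrium Actions on a Fixed Network

When $I+G$ is invertible, define

$$M:=(I+G)^{-1},\qquad Q:=\beta I+(1-\beta)M.$$

Since $M(I+\beta G)=Q$, Eq. (2) gives

$$Mz=\tilde x+Qb.\tag{3}$$

The **decoding rule** accepts agent $i$ exactly when $(Mz)_i\ge\tau$. Call a vector **$k$-sparse** if it has at most $k$ nonzero entries.

**Lemma 3.1:** Let $k\ge1$. A network $G$ is $k$-robust if and only if $I+G$ is invertible and

$$b^TQb\le0\quad\text{for every $k$-sparse } b\ge0.\tag{4}$$

In that case, under the decoding rule and for every type profile:

1) (No Gaming) every action with $b_i>0$ is strictly dominated;
2) (Improvement) the pure Nash equilibria are exactly the first-best profiles;
3) (Accuracy and Stability) each of them is $k$-stable, and all its decisions are correct.

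Thus any network that permits perfect accuracy also permits first-best improvement. An agent needs no information about its collaborators' types, only the knowledge that they avoid dominated actions. Its equilibrium utility is $u_i^*$ in every position, so no agent prefers different collaborators.

### B. The Externality Threshold

**Theorem 3.2:** Fix $\beta\in[0,1)$, $\alpha>0$, and integers $D,k\ge1$. A $k$-robust $(\alpha,D)$ network exists, on some number of agents, if and only if

$$\alpha D>1\qquad\text{and}\qquad k\le D.$$

When it exists, it can be chosen uniform if $D$ is odd or $k<D$.

In particular, no network satisfying the bounded externality assumption $\alpha D<1$ of [1] is even $1$-robust. Once $\alpha D>1$, any gap between the spillover rates of gaming and improvement is enough to reproduce verification.

The size of the network depends only on $\alpha$ and $D$, and disjoint copies serve any multiple of that size. An upper bound on $\beta$ suffices, because (4) persists when $\beta$ decreases and the decoding rule does not involve $\beta$. For even $D=k$, our network uses two strengths whose ratio can be arbitrarily close to one.

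The limit $k\le D$ arises because an agent and all its collaborators can jointly forge the features that its improvement would produce. For the converse, we build a graph with an eigenvalue near $-D$ whose eigenspace is not orthogonal to any nonzero $D$-sparse vector. We then choose the strength so that the corresponding eigenvalue of $I+G$ is slightly negative. Any gaming by at most $D$ agents then lowers the decoded score of one of the gamers.

These networks can be large, and we give no bound on their sensitivity to noise. They also rely on $b\ge0$: an agent able to lower its feature could exploit them. Example 1 and Theorem 3.5 below allow gaming of either sign.

### C. Two Examples

Let $\beta=0$. A **panel network** consists of $m\ge2$ panels of $r$ agents each. Two agents are connected, with strength $\alpha$, exactly when they lie in different panels. Hence $D=(m-1)r$, and there are at most $2D$ agents.

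*Example 1 (Two Panels):* Take $m=2$, $D=r\ge2$, and $\alpha=1/\sqrt{D(D-1)}$. If $P$ is the panel of agent $i$, define

$$\hat x_i:=\frac1{\alpha D}\sum_{j\notin P}z_j-\sum_{j\in P\setminus\{i\}}z_j.\tag{5}$$

*Example 2 (Many Panels):* Take $m=k+1$ and $\alpha$ slightly larger than $1/r$, so that $\alpha D$ is slightly larger than $k$.

**Proposition 3.3:** Let $\beta=0$.

1) For $1\le k<m$, a panel network is $k$-robust if and only if $\alpha r>1$ and
$$\frac{1-k/m}{\alpha r-1}\ \ge\ r-1+\frac{k/m}{1+\alpha D}.\tag{6}$$
2) In Example 1, $\hat x_i=(Mz)_i$. Independent noise of variance $\nu^2$ in each feature adds variance $2(D-1)\nu^2$ to this score. On every $1$-robust network with the same $(\alpha,D)$, it adds at least $(D-1)\nu^2$ to $(Mz)_i$.

Example 2 is therefore $k$-robust. Example 1 has $\alpha D=\sqrt{D/(D-1)}$, which tends to one, and the noise variance of its decoded score is within a factor of two of the minimum.

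Formula (5) also applies coordinatewise to vector-valued attributes, and it never reads $z_i$. So when *any* individual classifier is applied to $\hat x_i$, costly gaming in any direction is strictly dominated. In equilibrium, that classifier receives the true attribute.

### D. Approximate Accuracy on Either Side of the Threshold

The failure below the threshold is not caused by insisting on zero error, and it persists when costs are known.

**Theorem 3.4:** Let $G$ be an $(\alpha,D)$ network with $\alpha D<1$. Suppose that nobody can improve, every agent has gaming cost $d<\infty$, and endowments are i.i.d. $\mathcal N(\tau,s^2)$ with $s>0$. Let $f$ be any rule under which $b=0$ is a Nash equilibrium for every $x$. In that equilibrium, each agent is misclassified with probability at least

$$\frac{\arccos R}{\pi}-ds\sqrt{\frac2\pi},\qquad\text{where } R:=\min\Big\{\alpha D,\ \frac{\alpha\sqrt D}{1-\alpha D}\Big\}.$$

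If $\alpha D<1$ is held fixed while $D\to\infty$ and $ds\to0$, the bound tends to $1/2$, the error of a coin toss.

Above the threshold, allowing a small error removes the limit on coalition size. A path, which has $D=2$, suffices at every strength $\alpha>1/2$.

**Theorem 3.5:** Let $\beta=0$, and allow $b_i\in\mathbb R$ at cost $d_i|b_i|$. Let $G$ be the path on agents $1,\dots,N$ with uniform strength $\alpha>1/2$. Fix $\delta>0$ and an integer $\ell$ with $8\alpha/\sqrt{4\alpha^2-1}\le\ell<N$. There is a rule with the following properties.

1) (All Coalitions) For every type profile, gaming is strictly dominated. Pure Nash equilibria exist, and all of them are $N$-stable.
2) (Improvement) In these equilibria, agents $1,\dots,\ell$ exert no effort and are rejected. Each agent $i>\ell$ acts and is judged as under verification with threshold $\tau+\delta+\varepsilon_i$, where $\varepsilon_i$ depends only on $x_1,\dots,x_\ell$.
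3) (Accuracy) If endowments are i.i.d. with variance $s^2$, then $\mathbb E\varepsilon_i^2\le4s^2/\ell$. If they also have a density bounded by $L$, the expected fraction of wrong decisions is at most
$$\frac\ell N+\frac{4s^2}{\ell\delta^2}+2L\delta.$$

Choosing $\ell=\lceil N^{3/4}\rceil$ and $\delta=N^{-1/4}$ gives error $O(N^{-1/4})$, with no knowledge of the costs or the distribution. The price is that a vanishing fraction of the agents serves only as a reference group.

## APPENDIX

Norms are Euclidean or spectral, and $e_i$ is the $i$-th basis vector. An $(\alpha,D)$ network satisfies $\|G\|\le\alpha D$ and $\|Ge_i\|\le\alpha\sqrt D$. If $I+G$ is positive definite, Cauchy–Schwarz gives $1\le(I+G)_{ii}M_{ii}$. Therefore

$$I+G\succ0\quad\Longrightarrow\quad M_{ii}\ge1\ \text{ and }\ Q_{ii}\ge1.\tag{7}$$

### A. Proof of Lemma 3.1

*Sufficiency.* Assume (4) and use the decoding rule. Taking $b=e_i$ gives $Q_{ii}\le0$. By (3), replacing $b_i>0$ by zero does not lower the score of agent $i$, and it strictly lowers the cost. This proves 1).

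A pure Nash equilibrium thus has $b=0$. Then $Mz=\tilde x$, so all decisions are correct and each $a_i$ must attain (1).

Conversely, start from a first-best profile and let at most $k$ agents deviate, producing $(a,b)$. If $b=0$, no agent obtains more than $u_i^*$. If $b\ne0$, then $\sum_ib_i(Qb)_i\le0$, so some deviator has $b_i>0$ and $(Qb)_i\le0$. Its utility is at most

$$\mathbf 1\{x_i+a_i\ge\tau\}-c_ia_i-d_ib_i<u_i^*.$$

Hence every first-best profile is $k$-stable. Such profiles exist, because (1) is attained at $a=0$ or at $a=\tau-x_i$. This proves 2), 3), and $k$-robustness.

*Necessity.* Let $f$ be a rule as in Definition 3. When all costs are infinite, the only action profile is zero. Hence

$$f_i((I+G)x)=\mathbf 1\{x_i\ge\tau\}\quad\text{for all }x\in\mathbb R^N.\tag{8}$$

If $I+G$ is singular, it has a null vector $y$ with some $y_i>0$. The endowments $\tau\mathbf 1$ and $\tau\mathbf 1-y$ give the same features but different labels for agent $i$, contradicting (8). So $I+G$ is invertible, and (8) says that $f$ is the decoding rule.

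Suppose that (4) fails for a vector with support $S_0$. Let $b$ maximize $b^TQb$ over probability vectors supported in $S_0$. Denote its support by $S$ and the maximum by $\lambda>0$. Since $Q$ is symmetric, the first-order conditions make $(Qb)_i$ constant on $S$. This constant equals $b^TQb=\lambda$.

Give each member of $S$ the type $(\tau-\lambda/2,\infty,1/2)$, and give all other agents infinite costs. At any profile with correct decisions, the members of $S$ are rejected and have utility at most zero. If they deviate to $b$, each has score $\tau+\lambda/2$ and utility at least $1/2$. Since $|S|\le k$, no profile with correct decisions is $k$-stable, a contradiction. ∎

### B. Proof of Theorem 3.2

*Necessity.* By Lemma 3.1, $I+G$ must be invertible. If $\alpha D\le1$, it is also positive semidefinite, hence positive definite. Then (7) contradicts (4).

For any network with $I+G$ invertible, the vector $b=(I+G)e_i$ is nonnegative and $(D+1)$-sparse. It satisfies $b^TMb=(I+G)_{ii}=1$, so $b^TQb>0$. Hence $k\le D$.

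*Sufficiency.* We use Chebotarëv's theorem [19]: if $p$ is prime and $\omega=e^{2\pi\mathrm i/p}$, then every square submatrix of $(\omega^{\zeta t})_{\zeta,t\in\mathbb F_p}$ is nonsingular. It has the following consequence.

> (C) If $\phi:\mathbb F_p\to\mathbb C$ is nonzero and $\sum_t\phi(t)\omega^{\zeta t}=0$ for $j$ distinct values of $\zeta$, then $\phi$ has at least $j+1$ nonzero values.

**Step 1: The graph.** Let $n$ be the largest odd integer not exceeding $D$. If $D$ is odd, set $\gamma=0$. If $D$ is even, choose a transcendental $\gamma\in(0,1)$. Since $D>1/\alpha$, we can choose $\gamma$ in this way, together with an integer $B\ge4$, so that

$$\gamma+n\cos(2\pi/B)>1/\alpha.\tag{9}$$

By Dirichlet's theorem there is a prime $p>B^n$ with $p\equiv1\pmod n$. Let $H$ be the subgroup of $\mathbb F_p^\times$ of order $n$. As $n$ is odd, $-1\notin H$.

The agents are the elements of $\mathbb F_p\times\{0,1\}$. Join $(t,0)$ to $(t+h,1)$ with weight $1$ for every $h\in H$. If $D$ is even, also join $(t,0)$ to $(t,1)$ with weight $\gamma$. Every agent has exactly $D$ neighbors. Let $A$ be the weighted adjacency matrix.

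**Step 2: An eigenvalue below $-1/\alpha$.** Divide $(\mathbb R/\mathbb Z)^n$ into $B^n$ boxes of side $1/B$. Two of the $p$ points $(jh/p)_{h\in H}$, $j\in\mathbb F_p$, share a box. The difference $\xi\ne0$ of their indices satisfies $\operatorname{Re}\omega^{\xi h}\ge\cos(2\pi/B)$ for all $h\in H$. Define

$$\eta:=\sum_{h\in H}\omega^{\xi h},\qquad\sigma:=\gamma+\eta,\qquad\chi:=\bar\sigma/|\sigma|.$$

By (9), $|\sigma|>1/\alpha$. The sets $\xi H$ and $-\xi H$ are disjoint, and $\omega,\dots,\omega^{p-1}$ are linearly independent over $\mathbb Q$. Hence $\eta\ne\bar\eta$, so neither $\sigma$ nor $\chi$ is real.

For $\zeta\in\xi H$, put

$$y_\zeta(t,0):=\omega^{\zeta t},\qquad y_\zeta(t,1):=-\chi\,\omega^{\zeta t}.$$

Since $\zeta H=\xi H$, we have

$$(Ay_\zeta)(t,0)=-\chi\sigma\,\omega^{\zeta t},\qquad(Ay_\zeta)(t,1)=\bar\sigma\,\omega^{\zeta t}.$$

Thus $Ay_\zeta=-|\sigma|y_\zeta$. Let $E$ be the orthogonal projection onto the real eigenspace of $A$ for the eigenvalue $-|\sigma|$. That space contains the real and imaginary parts of every $y_\zeta$.

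**Step 3: $Eb\ne0$ for every nonzero real $D$-sparse $b$.** Suppose that $Eb=0$. Define $\phi(t):=b(t,0)-\chi\,b(t,1)$, and let $T$ be its support. Orthogonality to the vectors $y_\zeta$ gives

$$\sum_{t\in T}\phi(t)\omega^{\zeta t}=0\qquad\text{for all }\zeta\in\xi H.\tag{10}$$

Because $\chi$ is not real, $\phi(t)=0$ exactly when $b(t,0)=b(t,1)=0$. So $1\le|T|\le D$, while (C) gives $|T|\ge n+1$. For odd $D$, this is a contradiction.

For even $D$, we obtain $|T|=D=n+1$. Then for each $t\in T$, exactly one of $b(t,0)$ and $b(t,1)$ is nonzero. There are two cases.

*Case 1: The support of $b$ lies on one side of the graph.* Then $\phi$ is a constant multiple of a real function. Conjugating (10) shows that it also holds for $\zeta\in-\xi H$. By (C), $|T|\ge2n+1>n+1$, a contradiction.

*Case 2: The support meets both sides.* Then there are $t,t'\in T$ such that $\kappa:=\phi(t')/\phi(t)$ is a nonzero real multiple of $\chi$. System (10) has $n+1$ unknowns and coefficients in $\mathbb Q(\omega)$, and it has rank $n$ by Chebotarëv's theorem. Its solution space is therefore spanned by one vector over $\mathbb Q(\omega)$, which gives $\kappa\in\mathbb Q(\omega)$. This field is closed under conjugation, so it contains

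$$\mu:=\frac\kappa{\bar\kappa}=\chi^2=\frac{\gamma+\bar\eta}{\gamma+\eta}.$$

Since $\eta\ne\bar\eta$, we have $\mu\ne1$. Hence $\gamma=(\mu\eta-\bar\eta)/(1-\mu)\in\mathbb Q(\omega)$, contradicting the transcendence of $\gamma$.

**Step 4: The strength.** The $D$-sparse unit vectors form a compact set. By Step 3, there is $\lambda_0>0$ with $b^TEb\ge\lambda_0\|b\|^2$ for every $D$-sparse $b$.

Set $G=\alpha'A$ and let $\alpha'$ decrease to $1/|\sigma|$. Near this limit, $\alpha'<\alpha$ and $I+G$ is invertible. Moreover, $M$ is bounded in norm by a constant $C$, independent of $\alpha'$, on the sum of the other eigenspaces of $A$. Thus every $D$-sparse $b$ satisfies

$$b^TMb\le\Big(C-\frac{\lambda_0}{\alpha'|\sigma|-1}\Big)\|b\|^2.$$

For $\alpha'$ close enough to $1/|\sigma|$, the coefficient is less than $-\beta/(1-\beta)$. Then (4) holds for all $k\le D$, and Lemma 3.1 applies.

The network is uniform when $D$ is odd. If $D$ is even and $k<D$, take $\gamma=1$ instead. Steps 1 and 2 are otherwise unchanged. For $k$-sparse vectors, Step 3 ends at the contradiction $n+1\le|T|\le k\le n$, which does not use transcendence. Step 4, applied to these vectors, gives a uniform $k$-robust network. ∎

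### C. Proof of Proposition 3.3

1) The matrix $I+G$ acts as $1$ on vectors that sum to zero in every panel. It acts as $1-\alpha r$ on panel-constant vectors with total zero, and as $1+\alpha D$ on constant vectors. If $\alpha r\le1$, it is singular or positive definite, so the network is not robust.

Let $\alpha r>1$. Write $U$ for the sum of the squared panel totals of $b$, and put $V:=(\sum_ib_i)^2$. Decomposing $b$ along the three subspaces gives

$$r\,b^TMb=r\|b\|^2-U-\frac{U-V/m}{\alpha r-1}+\frac{V/m}{1+\alpha D}.$$

For fixed $U$, this is increasing in $\|b\|^2$ and in $V$. A nonnegative $k$-sparse $b$ has $\|b\|^2\le U$ and $V\le kU$. Both are equalities for the indicator of $k$ agents in distinct panels. Hence (4) is equivalent to (6).

2) Let $b=0$, and let $X$ and $X'$ be the attribute totals of $P$ and of the other panel. The two sums in (5) equal $X'+\alpha DX$ and $X-\tilde x_i+\alpha(D-1)X'$. Since $1/(\alpha D)=\alpha(D-1)$, we get $\hat x_i=\tilde x_i$ for every $\tilde x$. So (5) is row $i$ of $M$. Its squared norm is $1/(\alpha^2D)+D-1=2(D-1)$.

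On any $1$-robust $(\alpha,D)$ network, $M_{ii}\le0$. The identity $M(I+G)=I$ then gives

$$1\le1-M_{ii}=(Me_i)^TGe_i\le\alpha\sqrt D\,\|Me_i\|.$$

Therefore $\|Me_i\|^2\ge1/(\alpha^2D)=D-1$. ∎

### D. Proof of Theorem 3.4

Fix $i$, and put $y:=Me_i$ and $q:=Qe_i$. By (7), $y_i\ge1$ and $q_i\ge1$. Let $y^\perp$ be $y$ with its $i$-th entry set to zero. From $y=e_i-Gy=e_i-MGe_i$ we obtain

$$\|y^\perp\|\le\alpha D\|y\|,\qquad\|y^\perp\|\le\frac{\alpha\sqrt D}{1-\alpha D}.$$

Since $\|y\|\ge1$, the angle between $y$ and $e_i$ has sine at most $R$. The vector $q$ is a convex combination of $y$ and $e_i$. So its angle $\psi\in[0,\pi/2)$ with $e_i$ also satisfies $\sin\psi\le R$.

Let $F(x):=f_i((I+G)x)$. When agent $i$ games by an amount $t$, the features are those of the endowment $x+tq$ without gaming. The equilibrium condition is therefore

$$F(x+tq)\le F(x)+dt\qquad\text{for all }x\text{ and all }t\ge0.\tag{11}$$

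Write $x=\tau\mathbf 1+w+tq$ with $w\perp q$. Then $w$ and $t$ are independent centered Gaussians. Given $w$, agent $i$ is qualified exactly when $t\ge t_0:=-w_i/q_i$. Put $F_0:=F(\tau\mathbf 1+w+t_0q)$.

By (11), the error probability at $x$ is at least $F_0-d|t-t_0|$ if $t<t_0$, and at least $1-F_0-d|t-t_0|$ otherwise. Also, $|t-t_0|=|x_i-\tau|/q_i\le|x_i-\tau|$. Averaging, the error is at least

$$\mathbb E\min\{\Pr(t<t_0\mid w),\ \Pr(t\ge t_0\mid w)\}-d\,\mathbb E|x_i-\tau|.$$

The subtracted term is $ds\sqrt{2/\pi}$. By the symmetry of $t$, the first term is $\Pr(tq_i>|w_i|)$. The independent variables $tq_i$ and $w_i$ have standard deviations $s\cos\psi$ and $s\sin\psi$. So this probability is the standard Gaussian measure of a planar wedge of angle $\pi-2\psi$, which is

$$\frac{\pi/2-\psi}{\pi}=\frac{\arccos(\sin\psi)}\pi\ge\frac{\arccos R}\pi.\qquad∎$$

### E. Proof of Theorem 3.5

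**The rule.** Choose $\theta\in(\pi/2,\pi)$ with $2\cos\theta=-1/\alpha$, and put $v_j:=\sin(j\theta)/\sin\theta$. The hypothesis on $\ell$ reads $\ell\ge4/\sin\theta$. Let $\bar v$ be the mean of $v_1,\dots,v_\ell$, and let $W:=\sum_{j\le\ell}(v_j-\bar v)^2$. Summing geometric series gives

$$\Big|\sum_{j\le\ell}\cos2j\theta\Big|\le\frac1{\sin\theta},\qquad\Big|\sum_{j\le\ell}\sin j\theta\Big|\le\frac1{\sin(\theta/2)}\le\sqrt2.$$

Consequently,

$$W\sin^2\theta\ \ge\ \frac\ell2-\frac1{2\sin\theta}-\frac2\ell\ \ge\ \frac\ell4.\tag{12}$$

For $j\le\ell$, define $w_j:=(v_j-\bar v)/W$. Then $\sum w_j=0$, $\sum w_jv_j=1$, and $\sum w_j^2=1/W$.

From the features, compute

$$y_0=y_1=0,\qquad y_{j+1}:=\frac{z_j-y_j}\alpha-y_{j-1}\quad(1\le j<N).$$

Reject agents $1,\dots,\ell$. Accept agent $i>\ell$ exactly when

$$\hat x_i:=y_i-v_i\sum_{j\le\ell}w_jy_j\ \ge\ \tau+\delta.$$

This score depends only on $z_1,\dots,z_{i-1}$.

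Suppose that $b_1=\dots=b_{i-1}=0$, and set $\tilde x_0=0$. For $j<i$ we have $z_j=\tilde x_j+\alpha(\tilde x_{j-1}+\tilde x_{j+1})$. Up to index $i$, the differences $\tilde x_j-y_j$ therefore obey the same recurrence as $v_j$, namely $v_{j+1}=2\cos\theta\,v_j-v_{j-1}$. Their initial values are $0$ and $\tilde x_1$. Hence $y_j=\tilde x_j-\tilde x_1v_j$ for $j\le i$, and

$$\hat x_i=\tilde x_i-v_i\sum_{j\le\ell}w_j\tilde x_j.\tag{13}$$

**Equilibria.** Since $\beta=0$, the action $b_i$ changes only $z_i$, which does not enter the decision about agent $i$. Gaming is thus strictly dominated. So is improvement by any agent $j\le\ell$.

Once these actions are removed, (13) shows that agent $i>\ell$ faces verification with threshold $\tau+\delta+\varepsilon_i$, where

$$\varepsilon_i:=v_i\sum_{j\le\ell}w_jx_j.$$

The pure equilibria are exactly the profiles in which the dominated actions are zero and each agent $i>\ell$ solves this individual problem. Such profiles exist, and they satisfy 2).

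**Coalitions.** Consider any joint deviation from such a profile. Call an agent *disruptive* if it now games, or if its index is at most $\ell$ and it now improves. If no agent is disruptive, everyone faces the same individual problem as before, and nobody gains.

Otherwise, let $i$ be the disruptive agent of least index. It belongs to the coalition. If $i\le\ell$, its utility falls from zero to a negative value. If $i>\ell$, then by (13) it faces the same threshold as before and also pays $d_i|b_i|>0$. In both cases it is strictly worse off. This proves 1).

**Accuracy.** Since $\sum w_j=0$, the variable $\varepsilon_i$ has mean zero. By (12) and $|v_i|\le1/\sin\theta$,

$$\mathbb E\varepsilon_i^2=\frac{v_i^2s^2}W\le\frac{4s^2}\ell.$$

Chebyshev's inequality gives $\Pr(|\varepsilon_i|>\delta)\le4s^2/(\ell\delta^2)$.

If $|\varepsilon_i|\le\delta$, the threshold of agent $i$ lies in $[\tau,\tau+2\delta]$, so an acceptance is correct. A rejected agent exerts no effort, so a rejection is wrong only if $x_i\in[\tau,\tau+2\delta)$. This has probability at most $2L\delta$. The first $\ell$ agents add at most $\ell/N$ to the error fraction, which proves 3). ∎

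## REFERENCES

[1] K. Jin, Z. Huang, and M. Liu, "Collaboration as a mechanism for more robust strategic classification," in *Proc. 62nd IEEE Conference on Decision and Control*, 2023.

[2] M. Hardt, N. Megiddo, C. Papadimitriou, and M. Wootters, "Strategic classification," in *Proc. Innovations in Theoretical Computer Science*, 2016, pp. 111–122.

[3] S. Milli, J. Miller, A. Dragan, and M. Hardt, "The social cost of strategic classification," in *Proc. Conference on Fairness, Accountability, and Transparency*, 2019, pp. 230–239.

[4] A. Frankel and N. Kartik, "Improving information from manipulable data," *Journal of the European Economic Association*, vol. 20, 2022.

[5] J. Kleinberg and M. Raghavan, "How do classifiers induce agents to invest effort strategically?" *ACM Transactions on Economics and Computation*, vol. 8, 2020.

[6] K. Jin, X. Zhang, M. M. Khalili, P. Naghizadeh, and M. Liu, "Incentive mechanisms for strategic classification and regression problems," in *Proc. ACM Conference on Economics and Computation*, 2022, pp. 760–790.

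[7] R. Ebrahimi and M. Franceschetti, "Strategic classification has a missing lever: Audit risk," arXiv:2609.22534, 2026.

[8] Z. Huang, L. Alkarmi, and M. Liu, "Multi-level strategic classification: Incentivizing improvement through promotion and relegation dynamics," arXiv:2602.11439, 2026.

[9] K. Jin, T. Yin, C. A. Kamhoua, and M. Liu, "Network games with strategic machine learning," in *Decision and Game Theory for Security*, 2021, pp. 118–137.

[10] I. Eilat, B. Finkelshtein, C. Baskin, and N. Rosenfeld, "Strategic classification with graph neural networks," in *Proc. International Conference on Learning Representations*, 2023.

[11] B. Holmström, "Moral hazard in teams," *Bell Journal of Economics*, vol. 13, 1982.

[12] H. Yildirim, "Rating multiple agents with career concerns," arXiv:2610.24819, 2026.

[13] G. de Clippel, H. Moulin, and N. Tideman, "Impartial division of a dollar," *Journal of Economic Theory*, vol. 139, 2008.

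[14] F. Bloch and M. Olckers, "Friend-based ranking," arXiv:1807.05093, 2018.

[15] A. Niemeyer and J. Preusser, "Optimal allocation with peer information," arXiv:2410.08954, 2024.

[16] F. Fischer and M. Klimm, "Optimal impartial selection," *SIAM Journal on Computing*, vol. 44, 2015.

[17] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*. Academic Press, 1992.

[18] A. Farrugia, J. B. Gauci, and I. Sciriha, "On the inverse of the adjacency matrix of a graph," *Special Matrices*, pp. 28–41, 2013.

[19] T. Tao, "An uncertainty principle for cyclic groups of prime order," *Mathematical Research Letters*, vol. 12, pp. 121–127, 2005.

[20] B. Alexeev, J. Cahill, and D. G. Mixon, "Full spark frames," *Journal of Fourier Analysis and Applications*, vol. 18, 2012.
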